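# On the Conditioning of Thin-Tailed Targets: Convex Polynomial Potentials Are Almost as Easy as Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study densities $e^{-f}$ on $\mathbb R^d$ whose potential is a convex polynomial of fixed degree or, more generally, a convex function with doubling second differences. We assume neither strong convexity nor smoothness, and we put no bound on the coefficients. We prove that every such target is automatically well conditioned: in isotropic position, the Hessian at a random point has operator norm $d^{o(1)}$, with exponential tails. In particular, the Cramér–Rao inequality can be reversed in every direction up to a factor $d^{o(1)}$. For polynomial potentials we deduce a high-accuracy sampler that uses $d^{o(1)}$ gradient evaluations, given a preconditioner and a warm start. Both can be computed from an approximate mode with $d^{1/2+o(1)}$ gradient and Hessian evaluations.

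## 1 Introduction

Non-asymptotic guarantees for Markov chain Monte Carlo are usually stated in terms of a condition number, the ratio between global upper and lower bounds on the Hessian of the potential. When the tails of the target are thinner than Gaussian, this ratio is infinite. Quartic lattice models, matrix models and $\ell_p$ regression posteriors are all of this kind, and on such targets the Metropolis-adjusted Langevin algorithm can fail to be geometrically ergodic [RT]. We ask whether thin tails make sampling intrinsically harder in high dimension.

### 1.1 Problem set-up and related work

The target $\Pi$ has density $\pi\propto e^{-f}$, where $f$ is convex and grows at most like $|x|^\alpha$.

Khribch, Deligiannidis and Paulin [KDP] proposed the MAO algorithm for this setting. It locates the mode and then runs a Metropolis chain whose proposals contract towards it. For strongly convex $f$ with bounds on the growth of its derivatives, their mixing time is $\tilde O(d^{\alpha-1})$. They ask whether this is sharp and whether strong convexity can be removed. Polynomial bounds are also known for tamed Langevin schemes [BDMS] and for random walk Metropolis [Pow]. The general log-concave theory gives $\tilde O(d^2)$ evaluations of $f$ from a warm start in isotropic position [KV], and $\tilde O(d^3)$ evaluations to find that position [LPST].

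Much faster methods exist under global Hessian bounds. Lee, Song and Vempala [LSV] reach polylogarithmic complexity for certain ridge-structured potentials by solving Hamilton's equations to high order. For potentials with $I\preceq\nabla^2f\preceq2I$, $O(d^{\varepsilon})$ gradient queries suffice for every $\varepsilon>0$ if computation is unrestricted [OAI1]. These results do not cover thin tails.

### 1.2 On preconditioning and initialization

The condition number of a Gaussian is an artifact of coordinates, since its Hessian is its inverse covariance. For a thin-tailed target the Hessian varies, is unbounded, and may vanish at the mode, so the Laplace approximation need not supply useful coordinates. What matters is whether *one* linear change of variables gives both a small Poincaré constant and a small Hessian at typical points. Growth bounds alone do not guarantee this (Section 5).

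### 1.3 Contributions

Our main result, Theorem 1, shows that isotropic position is such a change of variables for every convex polynomial of bounded degree, and for a larger nonparametric class. The loss is $d^{o(1)}$.

Theorems 2 and 3 give the algorithmic consequences for polynomials. We keep the plan of [KDP], an offline phase followed by a cheap chain, but the offline phase now learns a metric as well as the mode. The degree then disappears from the exponent of $d$.

## 2 Background

### 2.1 Terminology and assumptions

Throughout, $d\ge3$, $X\sim\Pi$ and $\Sigma=\operatorname{Cov}(X)$. We call $\Pi$ *isotropic* if $\mathbb EX=0$ and $\Sigma=I$. We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for its unit ball. The *second difference* of $f$ is
$$S_x(w)=f(x+w)+f(x-w)-2f(x).$$

We always assume that $f$ is convex and $C^2$, and that $e^{-f}$ is integrable. We consider two further assumptions.

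**(A) Doubling second differences.** There are $\alpha\ge2$ and $K\ge1$ such that
$$K^{-1}s^2S_x(w)\le S_x(sw)\le Ks^\alpha S_x(w)\qquad(x,w\in\mathbb R^d,\ s\ge1).\tag{1}$$

**(B) Polynomial potential.** $f$ is a polynomial of degree at most $\alpha$.

Assumption (B) implies (A) with $K=K(\alpha)$. Indeed, $\psi(s)=S_x(sw)=\sum_{j=2}^\alpha b_js^j$ is nonnegative and nondecreasing on $[0,1]$. By equivalence of norms on univariate polynomials, $\sum_j|b_j|\le K\psi(1)$. Hence $\psi(s)\le K\max(s^2,s^\alpha)\psi(1)$ for all $s>0$, which gives both halves of (1).

Condition (1) is preserved by sums and by affine substitutions. It holds for $|x|^p$ with $2\le p\le\alpha$, whose second difference is comparable to $|w|^2(|x|+|w|)^{p-2}$. If it holds for $f$ and $\nabla^2f\preceq\nabla^2g\preceq\kappa\nabla^2f$, then it holds for $g$ with constant $\kappa K$.

The letter $C$ denotes constants depending only on $(\alpha,K)$. The letter $\ell$ denotes quantities of the form $C(\log d)^C$. Both may change from line to line.

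### 2.2 Results from the literature

Besides textbook inequalities, we use three results on log-concave vectors $Y$ in $\mathbb R^d$. Their constants are universal.

**(T1) The Kannan–Lovász–Simonovits theorem** [BKL, Theorem 1.1]. For locally Lipschitz $g$,
$$\operatorname{Var}g(Y)\le C\|\operatorname{Cov}Y\|_{\rm op}\,\mathbb E|\nabla g(Y)|^2.$$

**(T2) Gaussian comparison** ([BK, Theorem 1.5] combined with (T1)). If $Y$ is isotropic and $G$ is standard Gaussian, then $\mathbb E\|G\|\le C\sqrt{\log d}\;\mathbb E\|Y\|$ for every seminorm.

**(T3) Moments of polynomials** [Bou, CW]. If $Q$ has degree at most $m$, then $(\mathbb EQ(Y)^2)^{1/2}\le C^m\,\mathbb E|Q(Y)|$.

Logarithmic losses are harmless below, so the earlier bound of [Kla] could replace (T1).

## 3 The Algorithm

A matrix $P\succ0$ is a *$\kappa$-preconditioner* if $\kappa^{-1}P\preceq\Sigma\preceq P$. Given one, we work in the coordinates $P^{-1/2}x$. Our chain follows the Taylor polynomial of the Hamiltonian trajectory $\ddot x=-\nabla f(x)$. We write $[t^j]$ for the coefficient of $t^j$.

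> **Algorithm 1 (Taylor Hamiltonian Monte Carlo).**
> *Input:* a point $x$, an order $q$, a time $h$, a noise level $\eta$ and a number of steps $k$.
>
> Repeat $k$ times:
> 1. Draw $v,z\sim\mathcal N(0,I)$ and $\tau\sim\mathrm{Unif}[0,h]$ independently. Set $a_0=x$ and $a_1=v$.
> 2. For $j=0,\dots,q-3$, set $a_{j+2}=-\dfrac{[t^j]\,\nabla f\big(\sum_{i\le j}a_it^i\big)}{(j+1)(j+2)}$.
> 3. Replace $x$ by $\sum_{j<q}a_j\tau^j+\eta z$.

Under (B), the function of $t$ in step 2 is a polynomial of degree at most $\alpha j$. Interpolation recovers it exactly from $\alpha j+1$ gradients, so one iteration costs $O(\alpha q^2)$ gradient evaluations. All costs are counted in exact real arithmetic.

## 4 Main Results

### 4.1 Conditioning of thin-tailed targets

**Theorem 1.** *Assume (A). There is $C=C(\alpha,K)$ such that the following hold with*
$$\lambda_d=\exp\big(C\sqrt{\log d\,\log\log d}\,\big)=d^{o(1)}.$$

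1. *$\Sigma^{-1}\preceq\mathbb E\nabla^2f(X)\preceq\lambda_d\Sigma^{-1}$.*
2. *For every $t\ge1$, with probability at least $1-e^{-t}$, we have $\nabla^2f(X)\preceq t\lambda_d\Sigma^{-1}$.*
3. *For every $\theta\in\mathbb R^d$, we have $\mathbb Ee^{\langle\theta,X-\mathbb EX\rangle}\le\exp(1+\lambda_d\,\theta^\top\Sigma\theta)$.*

**Discussion.** The matrix $\mathbb E\nabla^2f(X)$ is the Fisher information of $\Pi$. The lower bound in part 1 is the Cramér–Rao inequality, and the upper bound reverses it. Together with (T1), part 1 gives a Brascamp–Lieb inequality in which the Hessian is averaged *before* it is inverted:
$$\operatorname{Var}g(X)\le C\lambda_d\,\mathbb E\big\langle(\mathbb E\nabla^2f)^{-1}\nabla g,\nabla g\big\rangle .$$
Combined with the preprint [OAI2], part 3 also gives a log-Sobolev constant $d^{o(1)}$ in isotropic position. We do not use this consequence.

### 4.2 Mixing time bounds

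**Theorem 2.** *Assume (B), and let a $\kappa$-preconditioner be given. Suppose the initial law satisfies $\|d\mu_0/d\Pi\|_{L^2(\Pi)}\le\beta$, as any $\beta$-warm start does. For $\varepsilon\in(0,1)$, Algorithm 1 with the parameters (10) outputs a point within $\varepsilon$ of $\Pi$ in total variation. It uses at most*
$$C\kappa\lambda_d\log^4(\kappa d\beta/\varepsilon)$$
*gradient evaluations.*

### 4.3 Feasible starts

**Theorem 3.** *Assume (B). Suppose we are given a point $\tilde x$ with $f(\tilde x)\le\min f+d$, and a number $R\ge1$ with $R^{-1}I\preceq\Sigma\preceq RI$. For $\varepsilon\in(0,1)$, one can compute*

- *a point within $\varepsilon$ of $\Pi$ in total variation, and*
- *a matrix that is a $C\lambda_d$-preconditioner with probability at least $1-\varepsilon$,*

*using at most $C\sqrt d\,\lambda_d^4\log^8(dR/\varepsilon)$ gradient evaluations, Hessian evaluations and $d\times d$ matrix factorizations.*

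The point $\tilde x$ is the output of an optimization step, as in MAO. See [SSW] for the minimization of convex polynomials.

Under (B), a gradient costs $O(d)$ values of $f$ and a Hessian costs $O(d^2)$. Measured in values, Theorem 2 with $\kappa=C\lambda_d$ therefore costs $d^{1+o(1)}$, and Theorem 3 costs $d^{5/2+o(1)}$, up to the logarithmic factors shown. This holds for every fixed degree.

## 5 Examples

**Quartic targets.** Both test targets of [KDP], namely $|x|^4/4+a|x|^2/2$ and $|x|^4/4+x_1^2/2$, satisfy (B). The second is not strongly convex.

**Regression.** For even $p$, the potential $\sum_{i\le m}(\langle a_i,x\rangle-b_i)^p$ satisfies (B) for every design of rank $d$. After preprocessing, a warm-started run takes $md^{1+o(1)}$ arithmetic operations at inverse polynomial accuracy. This is almost linear in the size of the data.

**Some dependence on $d$ is necessary.** For $f=\sum_ix_i^4$, the covariance is a constant multiple of $I$, while $\|\nabla^2f(X)\|_{\rm op}$ is of order $\sqrt{\log d}$. So part 2 of Theorem 1 cannot be dimension-free.

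**Growth bounds are not enough.** Consider the $C^{1,1}$ potential $|x|^2/2+(|x|^2-d/2)_+^2$. It is strongly convex, and its Hessian is $O(1+|x|^2)$. As $d\to\infty$, the variable $|X|^2-d/2$ has limiting density proportional to $e^{y/2-y_+^2}$. Hence $\Sigma\sim I/2$, but $\|\nabla^2f(X)\|_{\rm op}\ge4d$ with probability bounded away from zero.

## 6 Proofs

We may assume $\min f=0$. Theorem 1 is affine invariant, so in Sections 6.2–6.5 we also assume that $\Pi$ is isotropic.

The idea is to regard $S_x(w)$ as the cost of the displacement $w$ at the point $x$. We want to show that *constant* displacements are cheap. Optimal transport supplies cheap displacements that depend on $x$. We could average these by Jensen's inequality if the cost did not itself depend on $x$. We show that it barely does, up to an error governed by the same problem at a larger scale, and we conclude by induction on scales.

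### 6.1 Second differences

The function $S_x$ is convex, even and zero at the origin. Hence (1) gives
$$w^\top\nabla^2f(x)w\le KS_x(w),\qquad S_x(w_1+\dots+w_j)\le Kj^{\alpha-1}\sum_iS_x(w_i).\tag{2}$$

Put $\Gamma(x,y)=f(x)+f(y)-2f(\frac{x+y}2)$. The next lemma is a form of the engulfing property from Monge–Ampère theory [Gut].

**Lemma 4.** *For all $x,y,w,a,b\in\mathbb R^d$,*
$$S_x(y-x)\le C\Gamma(x,y),\qquad S_y(w)\le C\big(S_x(w)+\Gamma(x,y)\big),\tag{3}$$
$$S_x(a-b)\le C\big(f(x)+f(a)+f(b)\big).\tag{4}$$

*Proof.* Let $g(z)=f(x+z)-f(x)-\langle\nabla f(x),z\rangle$, so that $0\le g\le S_x$. With $u=y-x$, (2) gives
$$S_y(w)\le g(u+w)+g(u-w)\le C\big(S_x(w)+S_x(y-x)\big).$$
Let $z$ be the midpoint of $x$ and $y$, so that $\Gamma(x,y)=S_z(x-z)$. Applying the display to the pair $(z,x)$ in place of $(x,y)$, with $w=y-x$, gives the first bound in (3). Inserting that bound into the display gives the second.

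For (4), write $a-b=(a-x)-(b-x)$ and use (2), (3) and $\Gamma(x,y)\le f(x)+f(y)$. ∎

We record some consequences. By integrability, $f$ is not affine on any line, so (1) gives $S_x(e)>0$ for unit vectors $e$. Since $g(z)\ge\Gamma(x,x+z)\ge S_x(z)/C$, the potential grows at least quadratically. By (1), (2) and (4), $f$ and its first two derivatives grow at most polynomially. This justifies the integrations by parts below.

If $x^*$ minimizes $f$, then $f(x)/2\ge f((x+x^*)/2)$. Therefore
$$\mathbb Ee^{f(X)/2}\le2^d,\qquad\mathbb Ef(X)\le2d.\tag{5}$$

Define $\bar S(w)=\mathbb ES_X(w)$. It is finite, convex and even, and it satisfies (1) and the second bound in (2). The Cramér–Rao inequality, (2), (4) and (5) give, for $w=a-b$,
$$w^\top\Sigma^{-1}w\le w^\top\mathbb E\nabla^2f(X)\,w\le K\bar S(w)\le C\big(f(a)+f(b)+d\big).\tag{6}$$

**Lemma 5.** *Fix $w$ and $t\ge1$. With probability at least $1-4e^{-t}$,*
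$$S_X(w)\le C(\bar S(w)+t)\quad\text{and}\quad\bar S(w)\le C(S_X(w)+t).$$

*Proof.* We use the Prékopa–Leindler inequality as in [Mau]. It shows that if $\Gamma\ge t$ on $A\times A'$, then $\Pi(A)\Pi(A')\le e^{-t}$.

Let $\mathsf m$ be a median of $S_X(w)$, and let $C_0$ be the constant in (3). By (3), $\Gamma\ge t$ on each of the sets
$$\{S_\cdot(w)\le\mathsf m\}\times\{S_\cdot(w)>C_0(\mathsf m+t)\},\qquad\{C_0(S_\cdot(w)+t)<\mathsf m\}\times\{S_\cdot(w)\ge\mathsf m\}.$$
So each of the inequalities $S_X(w)\le C_0(\mathsf m+t)$ and $\mathsf m\le C_0(S_X(w)+t)$ fails with probability at most $2e^{-t}$. Integrating the first tail bound gives $\bar S(w)\le C(\mathsf m+1)$. Markov's inequality gives $\mathsf m\le2\bar S(w)$. ∎

### 6.2 Covering the ball by means of tilts

Let $\Lambda(\theta)=\log\mathbb Ee^{\langle\theta,X\rangle}$. The tilt $\Pi_\theta\propto e^{\langle\theta,x\rangle}\Pi$ has mean $\nabla\Lambda(\theta)$. We say that $\theta$ has *level* $n$ if $\langle\theta,\nabla\Lambda(\theta)\rangle\le n$. Let $\mathcal M_n$ be the closed convex hull of the vectors $\pm\nabla\Lambda(\theta)$ over all $\theta$ of level $n$.

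Since $\Lambda\ge0$, a tilt of level $n$ has $\mathrm{KL}(\Pi_\theta\|\Pi)\le n$. By (5) and the Donsker–Varadhan inequality, $\int f\,d\Pi_\theta\le2n+2d$. Jensen's inequality gives $f(\nabla\Lambda(\theta))\le2n+2d$ and $f(0)\le2d$. Hence (4) and (6) yield
$$S_x(m)\le C(f(x)+n+d)\quad(m\in\mathcal M_n),\qquad\int|y|^2\,d\Pi_\theta(y)\le C(n+d).\tag{7}$$

Let $D$ be the least power of two with $D\ge d$. A *scale* is a power of two in $[1,D]$. The next lemma is a version, with logarithmic losses, of the dual Sudakov inequality studied in [MMP]. Its last step is the usual iteration from the duality theory of covering numbers.

**Lemma 6.** *There is $\rho=C\sqrt{\log d}$ such that $\mathbb B\subset2\rho\mathcal M_1$ and, for every scale $N$,*
$$\mathbb B\subset T_N+6\rho N^{-1/2}\mathcal M_N$$
*for some finite set $T_N$ with $\log|T_N|\le\ell N$.*

*Proof.* Let $u$ belong to the polar set $\mathcal M_N^\circ$, and put $\phi(s)=\Lambda(su)$. If $\phi'(N)>1$, then $s\phi'(s)=N$ for some $s<N$. In that case $\nabla\Lambda(su)\in\mathcal M_N$ and $\langle u,\nabla\Lambda(su)\rangle=N/s>1$, a contradiction. So $\phi'\le1$ on $[0,N]$, and $\Lambda(Nu)\le N$.

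Consequently, any $T\subset\mathcal M_N^\circ$ with $3^N$ points satisfies
$$\mathbb E\max_{u\in T}|\langle u,X\rangle|\le N^{-1}\log(2\cdot3^Ne^N)\le3.$$
By (T2) and Sudakov's minoration, $T$ is not $\rho N^{-1/2}$-separated. Thus $\mathcal M_N^\circ$ is covered by fewer than $3^N$ balls of radius $\rho N^{-1/2}$. For $N=1$, convexity and symmetry give $\mathcal M_1^\circ\subset2\rho\mathbb B$, which is the first claim.

Put $\mathcal C=2\rho N^{-1/2}\mathcal M_N$. We have shown that $\mathcal C^\circ\subset T'+\frac12\mathbb B$ for some $T'$ with $|T'|\le3^N$. Let $w\in\mathbb B$, and let $p$ be its nearest point in $\mathcal C$. For $z\in\mathcal C$,
$$\langle w-p,z\rangle\le\langle w-p,p\rangle\le1,$$
so $w-p\in\mathcal C^\circ$. Hence $\mathbb B\subset\mathcal C+T'+\frac12\mathbb B$. Iterating this inclusion gives
$$\mathbb B\subset2\mathcal C+\sum_{i<j}2^{-i}T'+2^{-j}\mathbb B.$$
For some $j\le C\log d$ we have $2^{-j}\mathbb B\subset N^{-1/2}\mathbb B\subset\mathcal C$. Take $T_N=\sum_{i<j}2^{-i}T'$. ∎

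### 6.3 A uniform comparison of costs

For a scale $n$, let $\lambda(n)$ be the least number $\lambda\ge1$ such that
$$\bar S(m)\le\lambda N\qquad\text{for all scales }N\ge n\text{ and all }m\in\mathcal M_N.$$
By (5) and (7), $\lambda(n)$ is finite and $\lambda(D)\le C$. Our goal is to bound $\lambda(1)$.

**Lemma 7.** *Let $N$ be a scale, let $V\subset\mathbb R^d$ be finite and nonempty, and let $t\ge1$. Put $\mathcal R=\ell\,(N\lambda(N)+\log|V|+t)$. With probability at least $1-e^{-t}$, every $w\in V+\sqrt N\,\mathbb B$ satisfies*
$$S_X(w)\le C\bar S(w)+\mathcal R\quad\text{and}\quad\bar S(w)\le CS_X(w)+\mathcal R.$$

*Proof.* We use chaining. For $z\in\mathbb B$ and each scale $M\ge N$, use Lemma 6 to write $z=a_M+r_M$, with $a_M\in T_M$ and $r_M\in6\rho M^{-1/2}\mathcal M_M$. Define
$$m_M=\frac{\sqrt M}{18\rho}(r_{M/2}-r_M)=\frac{\sqrt M}{18\rho}(a_M-a_{M/2})\quad(M>N),\qquad m_*=\frac{\sqrt D}{6\rho}\,r_D.$$
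The first expression shows that $m_M\in\mathcal M_M$, so $\bar S(m_M)\le M\lambda(N)$. The second shows that $m_M$ takes at most $e^{\ell M}$ values as $z$ varies. Also $m_*\in\mathcal M_D$.

Apply Lemma 5 and a union bound to the vectors $m_M$, and apply (5) and (7) to $m_*$. With probability at least $1-e^{-t}/2$, for all $z$ and $M$,
$$S_X(m_M)\le\ell\,(M\lambda(N)+t),\qquad S_X(m_*)\le C(D+t).$$

We have the telescoping identity
$$\sqrt N\,r_N=6\rho\sqrt{N/D}\;m_*+\sum_{M>N}18\rho\sqrt{N/M}\;m_M,$$
which has $O(\log d)$ terms. By the lower bound in (1), the factor $\sqrt{N/M}$ multiplies the cost by at most $KN/M$. By the upper bound, the factor $18\rho$ multiplies it by at most $\ell$. So (2) gives
$$S_X(\sqrt N\,r_N)\le\ell\,(N\lambda(N)+t).$$
We also have $\bar S(\sqrt N\,r_N)\le\ell N\lambda(N)$, because $\sqrt N\,r_N\in6\rho\mathcal M_N$.

Every $w\in V+\sqrt N\,\mathbb B$ has the form $w_0+\sqrt N\,r_N$ with $w_0\in V+\sqrt N\,T_N$. By Lemma 5 and a union bound, with probability at least $1-e^{-t}/2$ both comparisons hold for every such $w_0$, with additive error $C(t+\log|V|+\ell N)$. Applying (2) with two summands to $S_X$ and to $\bar S$ transfers them from $w_0$ to $w$. ∎

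### 6.4 Coupling the target with a tilt

The next lemma produces a cheap random displacement that is short outside a subspace of small dimension. Transport along exponential tilts also plays a central role in [KL].

**Lemma 8.** *Let $n$ be a scale and let $\theta$ have level $n$. There are a subspace $E$ with $\dim E\le Cn$ and a random pair $(X,U)$ such that $X\sim\Pi$, $X+U\sim\Pi_\theta$, and*
$$\mathbb ES_X(U)\le Cn,\qquad\mathbb E\|U\|_*^2\le Cn,\qquad\text{where }\|u\|_*^2=|\mathrm{Proj}_{E^\perp}u|^2+|u|^2/d.$$

*Proof.* For $s\in[0,1]$, let $A_s=\operatorname{Cov}(\Pi_{s\theta})$ and $\sigma_s^2=\theta^\top A_s\theta$. Then $A_0=I$ and
$$\int_0^1\sigma_s^2\,ds=\langle\theta,\nabla\Lambda(\theta)\rangle\le n.$$

*Step 1: the curve of covariances is short.* Let $Y\sim\Pi_{s\theta}$ and $Z=A_s^{-1/2}(Y-\mathbb EY)$. For a symmetric matrix $H$, (T1) gives
$$\operatorname{tr}\big(HA_s^{-1/2}\dot A_sA_s^{-1/2}\big)=\operatorname{Cov}\big(Z^\top HZ,\langle\theta,Y\rangle\big)\le C\|H\|_{\rm HS}\,\sigma_s.$$
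Thus $s\mapsto A_s$ has length at most $C\sqrt n$ in the affine-invariant Riemannian metric on positive definite matrices. The distance between $A$ and $A'$ in this metric is $\|\log(A^{-1/2}A'A^{-1/2})\|_{\rm HS}$ [Bha, Chapter 6].

*Step 2: the subspace.* For each $j\ge0$, cut the curve into $2^j$ arcs of equal length. Suppose an arc of generation $j$ runs from $A$ to $A'$. Then $A^{-1/2}A'A^{-1/2}$ has at most $Cn\,4^{-j}2^{j/2}$ eigenvalues larger than $\exp(2^{-j/4})$. Hence
$$u^\top A'u\le\exp(2^{-j/4})\,u^\top Au$$
on a subspace of at most that codimension.

Let $F$ be the intersection of these subspaces over all arcs. Its codimension is at most $Cn\sum_j2^{-j/2}\le Cn$. Every cut point is reached from $A_0$ using at most one arc of each generation. Therefore $u^\top A_su\le C|u|^2$ for $u\in F$ at all cut points, and by continuity for all $s$. Put $E=F^\perp$.

*Step 3: the coupling.* Each $s\theta$ has level $n\le2d$, so (7) gives $\|A_s\|_{\rm op}\le Cd$. With $Q=\mathrm{Proj}_F+I/d$, we obtain
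$$\|Q^{1/2}A_sQ^{1/2}\|_{\rm op}\le\|\mathrm{Proj}_FA_s\mathrm{Proj}_F\|_{\rm op}+\|A_s\|_{\rm op}/d\le C.$$
By (T1), every $\Pi_{s\theta}$ has Poincaré constant at most $C$ for the Euclidean structure $\|\cdot\|_*$.

The function $\partial_s\log\pi_{s\theta}$ is centered and has $L^2(\Pi_{s\theta})$ norm $\sigma_s$. Its $H^{-1}(\Pi_{s\theta})$ norm is therefore at most $C\sigma_s$. The Benamou–Brenier formula [AGS, Chapter 8] gives, for the norm $\|\cdot\|_*$,
$$W_2(\Pi,\Pi_\theta)^2\le C\int_0^1\sigma_s^2\,ds\le Cn.$$

Let $(X,X+U)$ be the optimal coupling, and let $\nu$ be the law of $X+U/2$. Displacement convexity of the entropy [McC] gives
$$0\le\mathrm{KL}(\nu\|\Pi)\le\tfrac12\mathrm{KL}(\Pi_\theta\|\Pi)-\tfrac12\mathbb E\Gamma(X,X+U).$$
So $\mathbb E\Gamma(X,X+U)\le n$, and (3) finishes the proof. ∎

### 6.5 Proof of Theorem 1

**The recursion.** We claim that for scales $n\le N$ and $m\in\mathcal M_n$,
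$$\bar S(m)\le\ell\,n\big((N/n)^{\alpha/2}+\lambda(N)\big).\tag{8}$$

Since $\bar S$ is convex and even, it suffices to treat $m=\nabla\Lambda(\theta)$ with $\theta$ of level $n$. Take $E$ and $(X,U)$ from Lemma 8, so that $\mathbb EU=m$. We amplify $U$ to scale $N$ by setting
$$s=\sqrt{N/n},\qquad\gamma=1+2\|U\|_*/\sqrt n,\qquad W=sU/\gamma.$$
Then $\mathbb E\gamma^2\le C$ and $\|W\|_*\le\sqrt N/2$.

Let $V$ be a $\frac12\sqrt N$-net of the ball of radius $\frac12\sqrt{dN}$ in $E$, with $\log|V|\le Cn\log d$. Then $W\in V+\sqrt N\,\mathbb B$. Lemma 7 is uniform over this set, so it applies although $W$ depends on $X$. It gives
$$\bar S(W)\le CS_X(W)+\xi,\qquad\text{where }\xi\ge0\text{ and }(\mathbb E\xi^2)^{1/2}\le\ell N\lambda(N).$$

By convexity and (1), $\gamma S_X(W)\le S_X(sU)\le Ks^\alpha S_X(U)$. Multiplying the last display by $\gamma$ and using the Cauchy–Schwarz inequality,
$$\mathbb E[\gamma\bar S(W)]\le Cs^\alpha n+\ell N\lambda(N).$$

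Now $\mathbb E[\gamma W]=sm$ and $1\le\mathbb E\gamma\le C$. Jensen's inequality with the weight $\gamma/\mathbb E\gamma$ gives $\bar S(sm/\mathbb E\gamma)\le\mathbb E[\gamma\bar S(W)]$. Using both halves of (1), we conclude that
$$\bar S(m)\le Cs^{-2}\,\bar S(sm/\mathbb E\gamma)\le Cs^{\alpha-2}n+\ell\,n\lambda(N).$$
This proves (8).

**Solving the recursion.** Let $b\ge2$ be a power of two. Apply (8) to each scale $n'\ge n$, with $N=\min(bn',D)$. Since $\lambda$ is nonincreasing,
$$\lambda(n)\le\ell\big(b^{\alpha/2}+\lambda(\min(bn,D))\big).$$
Starting from $n=1$, we reach $\lambda(D)\le C$ after $j=\lceil\log D/\log b\rceil$ iterations. Hence $\lambda(1)\le C(2\ell)^jb^{\alpha/2}$. Choosing $\log b$ of order $\sqrt{\log d\log\log d}$ gives
$$\lambda(1)\le\exp\big(C\sqrt{\log d\log\log d}\,\big).$$

**Conclusion.** Since $\mathbb B\subset2\rho\mathcal M_1$, a suitable constant in the definition of $\lambda_d$ gives
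$$\bar S(w)\le\ell\lambda(1)\le\lambda_d/K\qquad\text{whenever }w^\top\Sigma^{-1}w\le1.\tag{9}$$
Part 1 follows from (6).

For part 2, take $N=1$ and $V=\{0\}$ in Lemma 7. With (2) and (9), this gives $\|\nabla^2f(X)\|_{\rm op}\le\ell(\lambda(1)+t)\le t\lambda_d$ with probability at least $1-e^{-t}$.

For part 3, let $m=\nabla\Lambda(\theta)$ and $n=\langle\theta,m\rangle$. Convexity gives $\Lambda(\theta)\le n$, so we may assume $n>1$. If $n\le D$, round $n$ up to a scale; otherwise use (7). In both cases,
$$|m|^2\le K\bar S(m)\le C\lambda(1)\,n.$$
Since $n\le|\theta||m|$, we get $n\le C\lambda(1)|\theta|^2$. ∎

### 6.6 Proof of Theorem 2

In the preconditioned coordinates, $\kappa^{-1}I\preceq\Sigma\preceq I$. Put $L=\kappa\lambda_d$. Theorem 1 gives $\mathbb E\nabla^2f(X)\preceq LI$ and
$$\mathbb P\big(\|\nabla^2f(X)\|_{\rm op}>tL\big)\le e^{-t}\qquad(t\ge1).$$
By (T1), the Poincaré constant $C_P$ of $\Pi$ is at most $C$.

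Let $\mu=\Pi\otimes\mathcal N(0,I)$. In this section $\|\cdot\|$ denotes the $L^2(\mu)$ norm, with the Euclidean or Hilbert–Schmidt norm on values. Define
$$\mathcal L=\Delta_x-\nabla f\cdot\nabla_x,\qquad\mathcal D=v\cdot\nabla_x-\nabla f\cdot\nabla_v.$$
The Hamiltonian flow is complete and preserves $\mu$, so $\mathcal D$ generates a unitary group on $L^2(\mu)$.

We first prove a Markov–Bernstein inequality. For product measures, see [Kos].

**Lemma 9.** *Every polynomial $p(x,v)$ of degree at most $m$ satisfies $\|\mathcal Dp\|^2\le CLm^3\|p\|^2$.*

*Proof.* Let $w$ be a polynomial vector field of degree at most $m$, where $m\ge1$. Split according to whether $\|\nabla^2f\|_{\rm op}\le tL$. Using the Cauchy–Schwarz inequality, and (T3) for $|w|^2$,
$$\mathbb E_\mu[w^\top\nabla^2f\,w]\le\big(tL+CLte^{-t/2}C^m\big)\|w\|^2.$$
Taking $t$ to be a large multiple of $m$ bounds the right side by $CLm\|w\|^2$.

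Let $b_m$ be the best constant in $\|\nabla_xp\|^2\le b_m\|p\|^2$ for polynomials of degree at most $m$, so $b_0=0$. By integration by parts and Bochner's identity,
$$\|\nabla_xp\|^4\le\|p\|^2\|\mathcal Lp\|^2=\|p\|^2\big(\|\nabla_x^2p\|^2+\mathbb E_\mu[\nabla_xp^\top\nabla^2f\,\nabla_xp]\big)\le(b_{m-1}+CLm)\|p\|^2\|\nabla_xp\|^2.$$
Hence $b_m\le CLm^2$. The Hermite expansion gives $\|\nabla_vp\|^2\le m\|p\|^2$.

Let $\mathcal H=f(x)+|v|^2/2$. For a polynomial vector field $w$ on $\mathbb R^{2d}$, put $\delta w=\operatorname{div}w-\nabla\mathcal H\cdot w$. Two integrations by parts give
$$\|\delta w\|^2=\mathbb E_\mu\big[\operatorname{tr}((\nabla w)^2)+w^\top\nabla^2\mathcal H\,w\big].$$
Since $\mathcal Dp=\delta(\nabla_vp,0)-\delta(0,\nabla_xp)$, we obtain
$$\|\mathcal Dp\|^2\le4\|\nabla_x\nabla_vp\|^2+CLm\|\nabla_vp\|^2+2\|\nabla_xp\|^2\le CLm^3\|p\|^2.\qquad∎$$

Let $\mathcal P_h$ be the kernel that draws $v$ and $\tau$ as in Algorithm 1 and follows the exact flow for time $\tau$. The next proof adapts the resolvent argument of [DMS].

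**Lemma 10.** *If $h\le1$ and $g\in L^2(\Pi)$ has mean zero, then $\|\mathcal P_hg\|\le(1-h^2/C)\|g\|$.*

*Proof.* Let $\Omega=h|\mathcal D|$. By the symmetry $v\mapsto-v$, the operator $\mathcal P_h$ is the compression of $\sin\Omega/\Omega$ to functions of $x$. It is therefore self-adjoint, with spectrum in $[-\frac14,1]$.

Take $\phi\in C_c^\infty(\mathbb R^d)$ and $g=\phi-h^2\mathcal L\phi$. Such $g$ are dense in $L^2(\Pi)$, because $\mathcal L$ is essentially self-adjoint. The function $\mathcal D^2\phi=v^\top\nabla^2\phi\,v-\nabla f\cdot\nabla\phi$ has $v$-average $\mathcal L\phi$. Bochner's identity and convexity give
$$\|\mathcal D^2\phi\|^2=\|\mathcal L\phi\|^2+2\|\nabla^2\phi\|^2\le3\|\mathcal L\phi\|^2.$$

Put $a=\langle g,g-\phi\rangle=h^2\|\nabla\phi\|^2+h^4\|\mathcal L\phi\|^2$. We also have $a=\langle g,\Omega^2\phi\rangle$. By the Cauchy–Schwarz inequality,
$$a^2\le\Big\langle g,\frac{\Omega^2}{1+\Omega^2}g\Big\rangle\big(\|\Omega\phi\|^2+\|\Omega^2\phi\|^2\big)\le3a\,\Big\langle g,\frac{\Omega^2}{1+\Omega^2}g\Big\rangle.$$
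The spectral theorem for $\mathcal L$ gives $a\ge\frac{h^2}{C_P+h^2}\operatorname{Var}g$. Finally, $1-\frac{\sin u}{u}\ge\frac{u^2}{C(1+u^2)}$ for all $u$. Thus $\langle g,(1-\mathcal P_h)g\rangle\ge h^2\operatorname{Var}(g)/C$, and the lemma follows by density. ∎

**Parameters.** For sufficiently large constants $C_1,C_2,C_3$, chosen in this order, set
$$h=(C_1Lq)^{-1/2},\qquad k=\lceil C_2q/h^2\rceil,\qquad q=\lceil C_3\log(\kappa d\beta/\varepsilon)\rceil,\qquad\eta=e^{-q/2}.\tag{10}$$

**Error of one step.** The vectors $a_j$ in Algorithm 1 are the Taylor coefficients $\mathcal D^jx/j!$ of the exact trajectory $x_t$. We have $\mathcal Dx=v$, and $\mathcal D^jx$ has degree at most $\alpha j$ for $j\ge1$. So Lemma 9 gives $\|\mathcal D^qx\|\le\sqrt d\,(CLq^3)^{q/2}$. Since the flow preserves $\mu$, Taylor's formula with integral remainder gives, for $\tau\le h$,
$$\Big\|x_\tau-\sum_{j<q}a_j\tau^j\Big\|\le\frac{h^q}{q!}\|\mathcal D^qx\|\le\sqrt d\,\big(eh\sqrt{CLq}\,\big)^q\le\sqrt d\,e^{-q}.$$

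Let $\mathcal T$ be the kernel $\mathcal P_h$ followed by one random walk Metropolis step with increment $\eta z$. It preserves $\Pi$. In stationarity, the Metropolis step rejects with probability
$$\mathbb E_z\int\big(\pi(y)-\pi(y+\eta z)\big)_+dy\le\eta\,\mathbb E|\langle\nabla f(X),z\rangle|\le\eta\sqrt{Ld}.$$
Here we used $\mathbb E|\nabla f(X)|^2=\mathbb E\Delta f(X)$.

Let $\Delta(x)\le1$ be the total variation distance between $\mathcal T(x,\cdot)$ and one step of Algorithm 1 from $x$. Two Gaussians with covariance $\eta^2I$ and means $y,y'$ are within $|y-y'|/\eta$ in total variation. Hence
$$\mathbb E\Delta(X)\le\sqrt d\,e^{-q}/\eta+\eta\sqrt{Ld}\le2\sqrt{Ld}\,e^{-q/2}.$$

**Accumulation of errors.** Every law $\mu_0\mathcal T^i$ has a density of $L^2(\Pi)$ norm at most $\beta$. By telescoping and the Cauchy–Schwarz inequality, the output is within $k\beta(\mathbb E\Delta(X))^{1/2}$ of $\mu_0\mathcal T^k$. Since $\lambda_d\le Cd$, this is at most $\varepsilon/2$.

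The Metropolis step is a contraction on $L^2(\Pi)$. So Lemma 10 shows that $\mu_0\mathcal T^k$ is within $\beta(1-h^2/C)^k\le\varepsilon/2$ of $\Pi$. The total cost is $Ckq^2\le CLq^4$ gradient evaluations. ∎

### 6.7 Proof of Theorem 3

We use Gaussian cooling [CV]. Translate so that $\tilde x=0$. Let $f_s=f+s|x|^2/2$, which again satisfies (B). Write $\Pi^s$, $\Sigma_s$ and $Z(s)$ for its law, covariance and normalizing constant. Put $\delta=(\varepsilon/(dR))^C$ with $C$ large.

**Consecutive targets are close.** Integration by parts and convexity give
$$s\,\mathbb E_s|x|^2=d-\mathbb E_s\langle\nabla f(x),x\rangle\le d+f(0)\le2d.$$
By the Brascamp–Lieb inequality, $(\log Z)''(s)=\operatorname{Var}_s(|x|^2/2)\le2d/s^2$. For $s=(1+d^{-1/2})s'$, it follows that
$$\|d\Pi^s/d\Pi^{s'}\|^2_{L^2(\Pi^{s'})}=Z(2s-s')Z(s')/Z(s)^2\le e^2.$$
Moreover, by (T3),
$$|\partial_s(u^\top\Sigma_su)|=\big|\operatorname{Cov}_s\big(\langle u,x-\mathbb E_sx\rangle^2,|x|^2/2\big)\big|\le C\,u^\top\Sigma_su\,\sqrt d/s.$$
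Hence $C^{-1}\Sigma_s\preceq\Sigma_{s'}\preceq C\Sigma_s$.

**A few Hessians give a preconditioner.** Let $\hat J$ be the average of $\nabla^2f_s$ over $N_0=\lceil C\lambda_d^2\log^3(d/\delta)\rceil$ independent samples from $\Pi^s$. In isotropic coordinates, truncate each Hessian at norm $C\lambda_d\log(d/\delta)$.

By part 2 of Theorem 1, truncation changes the mean by at most $\frac14$, and it affects some sample with probability at most $\delta/2$. The matrix Hoeffding inequality [Tro] then gives $\|\hat J-\mathbb E\hat J\|_{\rm op}\le\frac12$ with probability at least $1-\delta$. On this event, part 1 gives
$$\tfrac12\Sigma_s^{-1}\preceq\hat J\preceq2\lambda_d\Sigma_s^{-1}.$$
So a constant multiple of $\hat J^{-1}$ is a $C\lambda_d$-preconditioner for both $\Pi^s$ and $\Pi^{s'}$.

**One phase.** Keep two populations of $N_0$ points each, and suppose first that all points are independent with law $\Pi^s$.

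1. Compute a preconditioner from the second population. Use it to run Algorithm 1, with target $\Pi^{s'}$ and accuracy $\delta$, independently from each point of the first population.
2. Exchange the roles of the two populations and repeat, now taking Hessians of $f_{s'}$.

Conditionally on the second population, the starting points in the first run still have law $\Pi^s$. So Theorem 2 applies with $\beta=e$ whenever the preconditioner is valid. After that run, the joint law is within $(N_0+1)\delta$ of $(\Pi^{s'})^{\otimes N_0}\otimes(\Pi^s)^{\otimes N_0}$. The same argument applies to the second run. Markov kernels contract total variation, so these errors add across runs and phases.

**The first target.** Let $|w|\le R^{-1/2}$. Averaging (3) over $x\sim\Pi$, and using (5) and (9), gives $S_0(w)\le C(\lambda_d+d)\le Cd$. Hence
$$0\le f(w)\le S_0(w)+2f(0)\le Cd.$$
By convexity, $f$ is $Cd\sqrt R$-Lipschitz on the ball of radius $R^{-1/2}/2$.

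Take $s_0=(dR/\delta)^C$. Both $\Pi^{s_0}$ and $\mathcal N(0,I/s_0)$ put mass at least $1-\delta$ on the ball of radius $\sqrt{2d/(s_0\delta)}$. On that ball $f$ oscillates by at most $\delta$. The two laws are therefore within $C\delta$ in total variation, and we initialize both populations from the Gaussian.

**The last target.** By (6) with $b=0$, and (5), we have $\mathbb E|X|^2\le CRd$. The total variation distance between $\Pi^s$ and $\Pi$ is at most $s\,\mathbb E|X|^2/2$. This is at most $C\delta$ once $s\le\delta/(dR)$. We then output a point of the first population, together with the preconditioner computed from $\nabla^2f$ on the second.

There are at most $C\sqrt d\log(dR/\delta)$ phases. Each contributes error $CN_0\delta$, so the total error is at most $\varepsilon$. Each costs $2N_0$ Hessians, two factorizations and $CN_0\lambda_d^2\log^4(d/\delta)$ gradients. This gives the stated bound. ∎

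## 7 Discussion

For convex polynomials of fixed degree, thin tails and the absence of strong convexity cost only a subpolynomial factor once the coordinates are chosen well. The right coordinates come from the average Hessian, which $d^{o(1)}$ samples determine, rather than from the Hessian at the mode.

Several questions remain open. We expect part 1 of Theorem 1 to hold with a constant depending only on $(\alpha,K)$, and part 2 with a polylogarithmic factor. Our recursion loses a polylogarithmic factor at each step and does not reach this. The samplers use (B), exact arithmetic and large constants, and we make no claim about their practical performance. It would be useful to have a comparable sampler under (A) alone, and to know whether the $\sqrt d$ phases in Theorem 3 are necessary.
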